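\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Estimating the Shannon Entropy of Regularly Varying Distributions\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Species frequencies often decay like $i^{-1/d}$ times a slowly varying function, with $0<d<1$. When $d>1/2$, the plug-in entropy estimator based on $N$ observations has error $N^{-(1-d)+o(1)}$, and the usual root-$N$ theory breaks down. We show that this loss can be avoided. We construct an estimator that is root-$N$ consistent, asymptotically normal and efficient for every $d<1$, without knowledge of $d$ or of the slowly varying function. The result holds on an infinite-dimensional class that contains almost every realization of a Pitman--Yor process, the Zipf--Mandelbrot and Waring distributions, and their modifications by the standard slowly varying factors. More generally, we determine the exponent of the minimax rate when the slowly varying function is analytic, on the logarithmic scale, in a sector of any given angle. For a half-plane, with fluctuations of the size found in Pitman--Yor populations, the exponent is $\min\{\sqrt{1-d},1/2\}$. We also determine the optimal logarithmic exponent in the boundary case $d=1$.
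\end{abstract}

\section{Introduction}\label{sec:intro}

The Shannon entropy is a standard index of diversity in ecology, linguistics and information theory. In many applications the list of species is open-ended and the frequencies follow a power law. Species that are absent from the sample are then the main source of estimation error.

We first fix notation. For a probability vector $\bm p=(p_1,p_2,\ldots)$ with positive entries, let
\[
H(\bm p)=-\sum_{i}p_i\log p_i,\qquad \nu(u)=\#\{i: p_i\ge e^{-u}\}\quad(u\in\mathbb R).
\]
The ranked probabilities are regularly varying with index $-1/d$ when
\begin{equation}\label{eq:RV}
\nu(u)\sim e^{du}\ell(u)\qquad(u\to\infty)
\end{equation}
and $\ell(\log x)$ is slowly varying; see Gnedin et al.~\cite{Gnedin}. We draw $N$ independent observations from $\bm p$. The frequency of species $i$ is denoted by $n_i$, and the number of observed species by $T$. The labels are arbitrary, so an estimator means a function of the unlabeled frequencies.

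Antos and Kontoyiannis~\cite{Antos} showed that no rate of convergence holds for all distributions of finite entropy. They also showed that the plug-in estimator has error of order $N^{-(1-d)}$ when $p_i\asymp i^{-1/d}$ and $d>1/2$. Under \eqref{eq:RV}, Hashino and Tsukuda~\cite{HT2} proved that its bias is asymptotic to a constant multiple of $N^{d-1}\ell(\log N)$. Normal limit laws are available for lighter tails \cite{ZhangZhang}. In particular, Mesner~\cite{Mesner} obtained the root-$N$ rate for $p_i=O(i^{-2})$ and efficiency for $p_i=o(i^{-2})$. Polynomial approximation \cite{Jiao,Wu} enlarges the effective sample size by a factor $\log N$, which does not change a polynomial exponent.

Another approach uses the power law itself to account for the unobserved species. Archer et al.~\cite{Archer} and Hashino and Tsukuda~\cite{HT1} did so with the Pitman--Yor process. The latter authors proved consistency for a fixed finite population, and left open the rate of convergence and the treatment of other tail assumptions. This raises the question of how much can be gained by extrapolating a regularly varying tail. The difficulty is that $\ell$ is unknown. Removing the leading term of the bias is not enough, since root-$N$ inference requires its relative error to be $o(N^{1/2-d})$.

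We answer this question in terms of the angle $\omega$ of a sector $|\arg u|<\omega$ in which $\ell$ is analytic. We allow an arbitrary remainder of size $e^{\beta u+o(u)}$ in \eqref{eq:RV}; Pitman--Yor populations have $\beta=d/2$. The results are as follows.
\begin{itemize}
\item If $\omega$ can be taken arbitrarily large, as it can for the standard slowly varying functions, and if $\beta<1/2$, then efficient root-$N$ estimation is possible for every $d<1$ (Theorem~\ref{thm:clt}).
\item For every finite $\omega$, the minimax error is $N^{-\min\{\theta,1/2\}+o(1)}$, where $\theta$ is determined by a planar obstacle problem (Theorem~\ref{thm:minimax}). For $\omega=\pi/2$ and $\beta=d/2$ we have $\theta=\sqrt{1-d}$, so the critical index moves from $1/2$ to $3/4$. As $\omega\to0$, the exponent $\theta$ returns to the plug-in value $1-d$.
\item For $d=1$, a plug-in bias of order $(\log N)^{-a}$ is replaced by the optimal error $(\log N)^{-a(1+2\omega/\pi)+o(1)}$ (Theorem~\ref{thm:boundary}).
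\end{itemize}

Several ingredients come from earlier work. The relation between entropy and the species accumulation curve is used by Zhang~\cite{Zhang} and Chao et al.~\cite{Chao}. Remainder conditions like ours appear in Favaro and Naulet~\cite{Favaro}, who predict the number of new species with constant $\ell$, and in Franssen and van der Vaart~\cite{Franssen}, who estimate $d$. Regularized least squares and the maximum principle are classical tools for analytic continuation \cite{Miller,Demanet}, and Polyanskiy and Wu~\cite{PW} used complex analysis to obtain rates for unseen species. Our lower bounds use the combination of moment matching and Poisson approximation due to Valiant~\cite{Valiant}.

Section~\ref{sec:model} introduces the model and the exponent $\theta$. Section~\ref{sec:estimator} defines the estimator, and Section~\ref{sec:rate} establishes its rate and asymptotic normality. Section~\ref{sec:minimax} proves the matching lower bound, and Section~\ref{sec:boundary} treats $d=1$.

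\section{Analytic regular variation}\label{sec:model}

\subsection{Definition and examples}

Let $\mathbb S$ be the Riemann surface of the logarithm, which $z\mapsto\log z$ maps conformally onto $\mathbb C$. For $0<\omega<\infty$, the sector $S_\omega=\{z\in\mathbb S:|\arg z|<\omega\}$ corresponds to a strip. Entire functions such as $e^{cz}$ are lifted from the plane to $\mathbb S$. For $|s|<|z|$, we define $z+s$ by $\log(z+s)=\log z+\log(1+s/z)$.

\begin{dfn}\label{dfn:class}
Let $0\le\beta<d<1$ and $0<\omega<\infty$. Let $\gamma$ be a nondecreasing function on $[0,\infty)$ with $\gamma(u)=o(u)$ and $\gamma(0)\ge\log\{8/(1-d)\}$. We write $\bm p\in\mathcal P(d,\beta,\omega,\gamma)$ if there is an analytic function $\ell$ on $\{u\in S_\omega:|u|>\gamma(0)\}$ such that $|\ell(u)|\le e^{\gamma(|u|)}$ on this set and, for real $u>\gamma(0)$,
\[
\ell(u)\ge e^{-\gamma(u)},\qquad |\nu(u)-e^{du}\ell(u)|\le e^{\beta u+\gamma(u)}.
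\]
We say that $\bm p$ has type $(d,\beta,\omega)$ if this holds for some $\gamma$. It has type $(d,\beta,\infty)$ if it has type $(d,\beta,\omega)$ for every finite $\omega$.
\end{dfn}

The lower bound on $\gamma(0)$ only ensures that the class is nontrivial. Since always $\nu(u)\le e^u$, for each $\ve>0$ we have, uniformly on the class,
\begin{equation}\label{eq:growth}
\nu(u)\le C_\ve e^{(d+\ve)u}\qquad(u\in\mathbb R).
\end{equation}
In particular, $\sum_ip_i(\log p_i)^2$ is bounded on the class.

\begin{prop}\label{prop:examples}
Let $0<d<1$.
\begin{enumerate}
\item[(i)] Almost every realization of the Pitman--Yor process $\mathrm{PY}(d,\alpha)$ has type $(d,d/2,\infty)$.
\item[(ii)] Suppose that, for some $C>0$, $a,b,c\in\mathbb R$ and $0<\rho<1$,
\[
p_i=Ci^{-1/d}(\log i)^a(\log\log i)^b\exp\{c(\log i)^\rho\}\{1+O(1/i)\}.
\]
Then $\bm p$ has type $(d,0,\infty)$. This covers the Zipf--Mandelbrot distribution and the Waring distribution, which is the marginal Pitman--Yor process of \cite{HT1}.
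\item[(iii)] Suppose that $\nu(u)=\int e^{su}\mu(\mathrm ds)+O(ue^{du/2})$, where $\mu$ is a finite measure on $[0,d]$ whose support contains $d$. Then $\bm p$ has type $(d,d/2,\pi/2)$. This covers finite pools of Pitman--Yor populations with disjoint sets of species and different discounts.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The law of the ranked weights is absolutely continuous with respect to that for $\alpha=0$. In that case $p_i\propto\Gamma_i^{-1/d}$, where the $\Gamma_i$ are the points of a unit-rate Poisson process \cite{PY}. The law of the iterated logarithm gives $\nu(u)=Ce^{du}+O(ue^{du/2})$ with a random $C>0$.

(ii) Put $g(v)=\log C+a\log v+b\log\log v+cv^\rho$. As $|v|\to\infty$ in $S_{\omega+1}$, we have $g(v)=o(|v|)$ and $g'(v)\to0$. For large $u\in S_\omega$, the map $v\mapsto d\{u+g(v)\}$ is therefore a contraction of the disc $|v-du|\le d|u|/2$. Its fixed point $v(u)=du+o(|u|)$ is analytic in $u$ and real for real $u$. We have $\nu(u)=e^{v(u)}+O(1)$, so we may take $\ell(u)=e^{v(u)-du}$.

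(iii) The function $\ell(u)=\int e^{(s-d)u}\mu(\mathrm ds)$ is bounded on $S_{\pi/2}$ and equals $e^{o(u)}$ on the positive axis.
\end{proof}

\subsection{The exponent of the optimal rate}

Define
\begin{equation}\label{eq:psi}
\psi(t)=\min\left\{(d-\beta)t,\ \frac{1-(1-d)t}{2}\right\}\qquad(0<t\le1).
\end{equation}
As we shall see, the sample determines local averages of $\ell$ near $t\log N$ with accuracy about $N^{-\psi(t)}$. The two terms in \eqref{eq:psi} come from the remainder and from sampling noise, respectively.

\begin{dfn}
Let $U$ be the pointwise infimum of the nonnegative superharmonic functions on $S_\omega$ that majorize $\psi$ on $(0,1]$. We set
\begin{equation}\label{eq:theta}
\theta=\theta(d,\beta,\omega)=\inf_{t\ge1}\{(1-d)t+U(t)\}.
\end{equation}
\end{dfn}

We use two standard facts of potential theory; see Armitage and Gardiner~\cite[Chapters 5 and 7]{AG}.
\begin{enumerate}
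\item[(P1)] A planar segment is not thin at any of its points. That is, the value of a superharmonic function at such a point is its lower limit along the segment.
\item[(P2)] Let $D$ be a simply connected proper subdomain of the plane, let $I\subset D$ be a nondegenerate compact segment, and let $\psi$ be positive and continuous on $I$. There is a least nonnegative superharmonic function on $D$ that majorizes $\psi$ on $I$, called the reduced function. It is the Green potential of a nonzero finite measure on $I$.
\end{enumerate}
For small $\delta>0$, let
\[
D_\delta=\{z\in\mathbb S:\ \delta<|z|<1/\delta,\ |\arg z|<\omega-\delta\},
\]
which is a rectangle in the coordinate $\log z$. Let $U_\delta$ be the reduced function for $D_\delta$, $[2\delta,1]$ and $\psi$, and put
\[
\theta_\delta=\theta_\delta(d,\beta,\omega)=\inf_{1\le t<1/\delta}\{(1-d)t+U_\delta(t)\}.
\]

\begin{prop}\label{prop:theta}
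The following statements hold.
\begin{enumerate}
\item[(i)] $\theta_\delta\le1-\beta$, and $\theta_\delta\to\theta$ as $\delta\to0$.
\item[(ii)] $1-d<\theta\le1-\beta$, and $\theta\to1-d$ as $\omega\to0$.
\item[(iii)] If $\beta\ge d/2$, then $\theta(d,\beta,\pi/2)=\sqrt{(1-d)(1+d-2\beta)}$.
\item[(iv)] For each $\eta\in(0,1/2)$ and all sufficiently small $\delta$,
\[
\theta_{2\delta}(d,d/2,1/\delta)\ge1-d/2-\eta/2\qquad\text{for all }0<d\le1-2\eta.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) The constant $d-\beta$ majorizes $\psi$. Hence $\theta$ and $\theta_\delta$ are at most $1-\beta$, and only $t\le2/(1-d)$ matters in their definitions. As $\delta\downarrow0$, the functions $U_\delta\le U$ increase to a superharmonic function on $S_\omega$ that majorizes $\psi$. This limit must be $U$. When lower semicontinuous functions increase, their minima on a compact set converge to the minimum of the limit.

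(ii) The function $U$ is superharmonic and not identically zero, so it is positive. This gives $\theta>1-d$. The function $\Re z^{-\pi/(2\omega)}$ is nonnegative and harmonic on $S_\omega$ and majorizes $\psi$. Thus $U(t)\to0$ for each $t>1$ as $\omega\to0$.

(iii) Here $\psi(t)=(d-\beta)t$. Consider $V(z)=(d-\beta)\Re(z-\sqrt{z^2-1})$, with $\sqrt{z^2-1}\sim z$ at infinity. It is nonnegative and continuous on the right half-plane, and harmonic off $(0,1]$. Moreover, $V(z)\le(d-\beta)\Re z$, with equality on $(0,1]$, so $V$ is superharmonic. It vanishes on the imaginary axis and at infinity, so the minimum principle gives $U=V$. Finally,
\[
\min_{t\ge1}\left\{(1-\beta)t-(d-\beta)\sqrt{t^2-1}\right\}=\sqrt{(1-\beta)^2-(d-\beta)^2}.
\]

(iv) Here $U_{2\delta}=(d/2)V_\delta$, where $V_\delta$ is the reduced function of the obstacle $t$ and does not depend on $d$. With $\omega=1/\delta$, the domains $D_{2\delta}$ exhaust $\mathbb S$. Hence $V_\delta$ increases to a bounded superharmonic function on a copy of $\mathbb C$. Such a function is constant, and the constant is $1$. For small $\delta$ we therefore have $V_\delta\ge1-\eta$ on $[1,1/\eta]$. For $t>1/\eta$ we have $(1-d)t>2$, and the assertion follows.
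\end{proof}

\section{Proposed estimator}\label{sec:estimator}

\subsection{A decomposition of the Shannon entropy}

Throughout, $N$ is large. Put
\[
k=\lceil\log N\rceil,\qquad \tau=\log(N/k),\qquad h_j=\sum_{s=1}^j\frac1s.
\]
For $u\le\tau$, define
\[
\hat\Phi(u)=\sum_i\sum_{j=k+1}^{n_i}\binom{n_i}{j}r^j(1-r)^{n_i-j},\qquad r=e^{u-\tau}.
\]
This is the expected number of species seen more than $k$ times when each observation is retained with probability $r$. Let $B\sim\mathrm{Beta}(k+1,N-k)$ and $G=NB/k$, so that $\E[1/G]=1$. For all real $u$, put
\begin{equation}\label{eq:Phi}
\Phi(u)=\sum_i\Prob(B\le e^{u-\tau}p_i)=\E[\nu(u-\log G)].
\end{equation}
Since $\Prob(\Bin(N,x)>k)=\Prob(B\le x)$, we have $\E[\hat\Phi(u)]=\Phi(u)$ for $u\le\tau$. We also use the following variant of the harmonic estimator \cite{Zhang,Mesner}:
\[
\hat H^0=\frac1N\sum_i\left\{n_i\left(h_{N-1}-h_{\max(n_i,k)-1}\right)-\min(n_i,k)\right\}.
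\]

\begin{prop}\label{prop:decomp}
If $H(\bm p)<\infty$, then
\[
H(\bm p)=\E[\hat H^0]+\int_\tau^\infty(u-\tau)e^{-u}\Phi(u)\dd u.
\]
\end{prop}

\begin{proof}
For $x>k$ and $B_x\sim\mathrm{Beta}(k+1,x-k)$, we have
\[
\E[1/B_x]=x/k,\qquad \E[(\log B_x)/B_x]=(x/k)(h_{k-1}-h_{x-1}).
\]
Substitute $r=e^{u-\tau}$ and use $\int_y^\infty r^{-2}\log r\dd r=(1+\log y)/y$. Fubini's theorem, which applies because $H(\bm p)<\infty$, gives
\begin{align*}
\int_{-\infty}^\infty(u-\tau)e^{-u}\Phi(u)\dd u
&=\frac kN\sum_i\E\left[\frac{p_i}{B}\left(1+\log\frac B{p_i}\right)\right]
=H(\bm p)+1+h_{k-1}-h_{N-1},\\
\int_{-\infty}^\tau(u-\tau)e^{-u}\hat\Phi(u)\dd u
&=\frac1N\sum_{i:n_i>k}\{n_i(1+h_{k-1}-h_{n_i-1})-k\}
=\hat H^0+1+h_{k-1}-h_{N-1}.
\end{align*}
Subtract the expectation of the second line from the first.
\end{proof}

\subsection{Estimation of the correction term}

We estimate the integral in Proposition~\ref{prop:decomp} by continuing $\hat\Phi$ beyond $\tau$. Let
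\[
\hat d=\frac{\log T}{\log N},
\]
and let $\hat\beta$ be either a prescribed constant or $\hat d/2$. Define $\hat\psi$ by \eqref{eq:psi} with $(\hat d,\hat\beta)$ in place of $(d,\beta)$.

Fix $\omega$ and $\delta$. Consider the real Hilbert space of analytic functions $g$ on $D_\delta$ that are real on the positive axis and square integrable with respect to area in the coordinate $\log z$. Denote its norm by $\|g\|$. Let $\hat g$ be the unique minimizer of the ridge criterion
\[
J(g)=\|g\|^2+\int_{2\delta}^1e^{2\tau\hat\psi(t)}\left\{g(t)-e^{-\hat d\tau t}\hat\Phi(\tau t)\right\}^2\dd t.
\]
The proposed estimator is
\begin{equation}\label{eq:estimator}
\hat H=\hat H^0+\int_\tau^{\tau/(2\delta)}(u-\tau)e^{(\hat d-1)u}\,\hat g(u/\tau)\dd u.
\end{equation}

\begin{rem}
Only the consistency of $\hat d$ is needed. Its error multiplies the target of the regression by the analytic function $e^{(d-\hat d)\tau z}$, which $\hat g$ absorbs together with the slowly varying factor.
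\end{rem}

\section{Asymptotic properties of the proposed estimator}\label{sec:rate}

\subsection{Convergence rate}

We write $|X_N|\le N^{c+o_P(1)}$ if $\Prob(|X_N|>N^{c+\ve})\to0$ for every $\ve>0$.

\begin{thm}\label{thm:rate}
Let $0\le\beta_0\le\beta<d<1$ and $0<\delta<\frac14\min\{1-d,\omega,1/2\}$. Suppose either that $\hat\beta=\beta_0$, or that $\hat\beta=\hat d/2$ and $\beta_0=d/2$. Then, uniformly on $\mathcal P(d,\beta,\omega,\gamma)$,
\[
\left|\hat H-H(\bm p)-(\hat H^0-\E[\hat H^0])\right|\le N^{\beta-\beta_0-\theta_{2\delta}(d,\beta_0,\omega)+o_P(1)}.
\]
\end{thm}

\begin{proof}
We use Lemmas~\ref{lem:variance}--\ref{lem:pointwise} below. In this proof, $\psi$, $U_{2\delta}$ and $\theta_{2\delta}$ refer to $(d,\beta_0,\omega)$. The letter $M$ denotes a positive random quantity bounded by $N^{\beta-\beta_0+o_P(1)}$, which may be enlarged from line to line.

Let $f$ be the function in Lemma~\ref{lem:smooth}. That lemma and Lemma~\ref{lem:variance}(i) give, for $2\delta\le t\le1$,
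\begin{align*}
\E\left[\{f(t)-e^{-d\tau t}\hat\Phi(\tau t)\}^2\right]
&\le N^{o(1)}\left(e^{-2(d-\beta)\tau t}+e^{-\tau\{1-(1-d)t\}}\right)\\
&\le N^{2(\beta-\beta_0)+o(1)}e^{-2\tau\psi(t)}.
\end{align*}
Since $\hat d\to d$ in probability, the factors $e^{\pm(\hat d-d)\tau z}$ on $D_\delta$ and $e^{\pm\tau(\hat\psi-\psi)}$ on $(0,1]$ are uniformly bounded by $N^{o_P(1)}$. By Markov's inequality, $g_0(z)=e^{(d-\hat d)\tau z}f(z)$ satisfies $J(\hat g)\le J(g_0)\le M^2$. The triangle inequality shows that
\[
\varphi(z)=e^{(\hat d-d)\tau z}\hat g(z)-f(z)
\]
satisfies
\[
\|\varphi\|^2+\int_{2\delta}^1e^{2\tau\psi(t)}\varphi(t)^2\dd t\le M^2.
\]

The mean value inequality gives $|\varphi|\le M$ on $D_{2\delta}$. The function $\psi$ is $1$-Lipschitz and at most $1/2$, so Lemma~\ref{lem:pointwise} gives $|\varphi(t)|\le Me^{-\tau\psi(t)}$ on $[4\delta,1]$. Unless $\varphi\equiv0$, the function $\tau^{-1}\log(M/|\varphi|)$ is therefore a nonnegative superharmonic function on $D_{2\delta}$ that majorizes $\psi$ on $[4\delta,1]$. Hence, in either case,
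\begin{equation}\label{eq:key}
|\varphi(z)|\le Me^{-\tau U_{2\delta}(z)}\qquad(z\in D_{2\delta}).
\end{equation}

By Proposition~\ref{prop:decomp}, the quantity to be bounded equals
\begin{align*}
&\int_\tau^{\tau/(2\delta)}(u-\tau)e^{(d-1)u}\varphi(u/\tau)\dd u
+\int_\tau^{\tau/(2\delta)}(u-\tau)e^{-u}\{e^{du}f(u/\tau)-\Phi(u)\}\dd u\\
&\qquad-\int_{\tau/(2\delta)}^\infty(u-\tau)e^{-u}\Phi(u)\dd u.
\end{align*}
By \eqref{eq:key}, the first term is at most $MN^{-\theta_{2\delta}+o(1)}$ in absolute value. By Lemma~\ref{lem:smooth}, the second is at most $N^{\beta-1+o(1)}$. The third is $O(N^{-1})$, because $(1-d)/(2\delta)>2$. Since $\theta_{2\delta}\le1-\beta_0$, the theorem follows.
\end{proof}

\begin{lem}\label{lem:variance}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Var(\hat\Phi(u))\le(k+1)e^{u-\tau}\Phi(u)$ for $u\le\tau$.
\item[(ii)] $N\Var(\hat H^0)\le\min\{\sum_ip_i(1-\log p_i)^2,\ (1+\log N)^2\}$.
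\item[(iii)] If $\sum_ip_i(\log p_i)^2<\infty$, then $N\Var(\hat H^0+N^{-1}\sum_in_i\log p_i)\to0$.
\item[(iv)] $\hat d\to d$ in probability, uniformly on $\mathcal P(d,\beta,\omega,\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
Deleting one observation at a time in the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\begin{equation}\label{eq:ES}
\Var\left(\sum_ig_i(n_i)\right)\le\sum_i\E\left[n_i\{g_i(n_i)-g_i(n_i-1)\}^2\right].
\end{equation}

(i) The increment of $x\mapsto\Prob(\Bin(x,r)>k)$ is $r\Prob(\Bin(x-1,r)=k)$. It is at most $r$, and its product with $x$ is $(k+1)\Prob(\Bin(x,r)=k+1)$. Now apply \eqref{eq:ES}.

(ii) The summands of $N\hat H^0+\sum_in_i$ have increments
\[
a(x)=h_{N-1}-h_{\max(x,k)-1}\in[0,\,1+\log(N/x)].
\]
Thus $N\Var(\hat H^0)\le\sum_ip_i\E[a(n_i')^2]$, where $n_i'\sim1+\Bin(N-1,p_i)$. We have $\E[N/n_i']\le\min\{1/p_i,N\}$, and $(1+\log y)^2$ is increasing and concave on $[1,\infty)$. Jensen's inequality proves (ii).

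(iii) In the same way, the quantity in question is at most $\sum_ip_i\E[\{a(n_i')+\log p_i\}^2]$. For fixed $i$, we have $a(n_i')\to-\log p_i$ in probability. The convergence also holds in $L^2$, because $\E[N/n_i']$ is bounded. Each expectation is at most $4(1-\log p_i)^2$, so dominated convergence applies.

(iv) We have
\[
\E[T]\asymp\sum_i\min(1,Np_i)=N\int_{\log N}^\infty e^{-u}\nu(u)\dd u=N^{d+o(1)}.
\]
Also $\Var(T)\le\E[T]$ by \eqref{eq:ES}. Chebyshev's inequality proves (iv).
\end{proof}

\begin{lem}\label{lem:smooth}
Uniformly on $\mathcal P(d,\beta,\omega,\gamma)$, we have $\Phi(u)\le C_\ve e^{(d+\ve)u}$ for $0<\ve<1-d$. Moreover, there is an analytic function $f$ on $D_\delta$, real on the positive axis, such that $|f|\le N^{o(1)}$ and
\[
|e^{-d\tau t}\Phi(\tau t)-f(t)|\le N^{o(1)}\left(e^{-(d-\beta)\tau t}+N^{-4}\right)\qquad(\delta<t<1/\delta).
\]
\end{lem}

\begin{proof}
Jensen's inequality gives $\E[G^{-s}]\le1$ for $0\le s\le1$. The first assertion follows from \eqref{eq:growth} and \eqref{eq:Phi}.

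Let $\mathcal E=\{|\log G|\le5\}$. The density of $B$ at $x$ is at most $N^{k+1}x^k/k!$, so $\E[1/G;\,G\le y]\le(ky)^k/k!\le(ey)^k$. Chernoff's inequality gives $\Prob(G>e^5)=\Prob(\Bin(N,e^5k/N)\le k)\le e^{-4k}$. Therefore
\begin{equation}\label{eq:Gtail}
\E[\max(1,1/G);\,\mathcal E^c]\le2N^{-4}.
\end{equation}
Put
\begin{equation}\label{eq:f}
f(z)=\E\left[G^{-d}\ell(\tau z-\log G);\,\mathcal E\right].
\end{equation}
For large $N$, this function is analytic on $D_\delta$ and bounded by $\exp\{\gamma(\tau/\delta+5)\}=N^{o(1)}$. In \eqref{eq:Phi}, apply Definition~\ref{dfn:class} on $\mathcal E$, and apply \eqref{eq:growth} and \eqref{eq:Gtail} on $\mathcal E^c$. This gives the remaining assertion.
\end{proof}

\begin{lem}\label{lem:pointwise}
Let $\varphi$ be analytic and bounded by $M$ in the disc of radius $\rho$ about a real point $t$. If $\tau$ is sufficiently large, depending only on $\rho$, then
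\[
|\varphi(t)|\le\tau^2\left(\|\varphi\|_{L^2[t-1/\tau,\,t]}+Me^{-\tau}\right).
\]
\end{lem}

\begin{proof}
Let $P$ be the Taylor polynomial of $\varphi$ at $t$ of degree $m=\lceil\tau\rceil$. On $I=[t-1/\tau,t]$, Cauchy's estimates give $|\varphi-P|\le2M(\rho\tau)^{-m-1}\le Me^{-\tau}$. Expansion in Legendre polynomials gives $|P(t)|\le(m+1)\sqrt\tau\,\|P\|_{L^2(I)}$. Since $P(t)=\varphi(t)$, the result follows.
\end{proof}

\subsection{Asymptotic normality}

Let $\sigma^2(\bm p)=\sum_ip_i(\log p_i)^2-H(\bm p)^2$, and let $\hat\sigma^2$ be its plug-in estimator.

\begin{thm}\label{thm:clt}
Fix $\eta\in(0,1/2)$. In \eqref{eq:estimator}, take $\hat\beta=\hat d/2$ and $\omega=1/\delta$, with $\delta$ sufficiently small depending only on $\eta$. If $\bm p$ has type $(d,\beta,\infty)$ with $d\le1-2\eta$ and $\beta\le1/2-\eta$, then
\begin{equation}\label{eq:linear}
\hat H=-\frac1N\sum_in_i\log p_i+o_P(N^{-1/2}).
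\end{equation}
Consequently, $\sqrt N\{\hat H-H(\bm p)\}/\hat\sigma$ converges in distribution to the standard normal law.
\end{thm}

\begin{proof}
We may increase $\beta$ to $\max\{\beta,d/2\}$, which is still at most $1/2-\eta$. Apply Theorem~\ref{thm:rate} with $\beta_0=d/2$. By Proposition~\ref{prop:theta}(iv), its exponent is at most $\beta-1+\eta/2\le-1/2-\eta/2$. Together with Lemma~\ref{lem:variance}(iii), this proves \eqref{eq:linear}.

It remains to verify that $\hat\sigma^2$ is consistent. Each term in the sums defining $\hat\sigma^2$ converges in probability. The function $x(1-\log x)^2$ is concave on $[0,1]$ and dominates both $-x\log x$ and $x(\log x)^2$. Hence the expected contribution of the indices $i>j$ to either sum is at most $\sum_{i>j}p_i(1-\log p_i)^2$, which tends to zero as $j\to\infty$. The central limit theorem and Slutsky's lemma finish the proof.
\end{proof}

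\begin{rem}
The type of $\bm p$ does not change when finitely many probabilities are altered. The scores of such perturbations are dense in the centered $L^2(\bm p)$ space. Thus $\sigma^2(\bm p)$ is the information bound in this model, and \eqref{eq:linear} shows that $\hat H$ is efficient.
\end{rem}

\begin{rem}
A single estimator covers all $d<1$ and $\beta\le d/2$, and hence all the distributions in Proposition~\ref{prop:examples}(i) and (ii). Take $\eta=1/j$, where $j$ is the least positive integer with $\hat d\le1-4/j$, and use $\hat H^0$ if $\hat d=1$. With probability tending to one, $j$ takes one of at most two fixed values, and Theorem~\ref{thm:clt} applies to each of them.
\end{rem}

\section{Minimax optimality}\label{sec:minimax}

For a class $\mathcal P$, define the minimax error by
\[
R_N(\mathcal P)=\inf\left\{r>0:\ \sup_{\bm p\in\mathcal P}\Prob(|\tilde H-H(\bm p)|>r)\le\tfrac14\ \text{ for some estimator }\tilde H\right\}.
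\]

The following construction supplies the distributions used in the lower bounds. Let $F$ be a positive, continuous, strictly increasing and unbounded function on a half-line $[u_0,\infty)$, where $u_0\ge0$. Suppose that $F(u_0)<1$ and $\int_{u_0}^\infty Fe^{-u}\dd u\le1/2$. The numbers $x_j=\exp\{-F^{-1}(j)\}$, $j\ge1$, have counting function $\lfloor F\rfloor$ and sum at most $1/2$. We add one atom $x_0=1-\sum_{j\ge1}x_j$ and call the resulting distribution $\bm p(F)$. Its counting function differs from $F$ by at most $1$.

\begin{thm}\label{thm:minimax}
For all parameters allowed in Definition~\ref{dfn:class},
\[
R_N(\mathcal P(d,\beta,\omega,\gamma))=N^{-\min\{\theta(d,\beta,\omega),\,1/2\}+o(1)}.
\]
In particular,
\[
R_N(\mathcal P(d,d/2,\pi/2,\gamma))=N^{-\min\{\sqrt{1-d},\,1/2\}+o(1)}.
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:rate} with $\beta_0=\beta$, Lemma~\ref{lem:variance}(ii) and Proposition~\ref{prop:theta}(i). The special case follows from Proposition~\ref{prop:theta}(iii).

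For the lower bound, let $c=(1-d)/4$ and $F_0(u)=ce^{du}$ on $[0,\infty)$. Split the atom $x_0$ of $\bm p(F_0)$ into two, giving the first part a share of either $1/3$ or $1/3+c'N^{-1/2}$. Both distributions belong to the class. For small $c'$ their samples are close in total variation, while their entropies differ by a quantity of order $N^{-1/2}$. This proves $R_N\gtrsim N^{-1/2}$.

We may now assume that $\theta<1/2$. Fix $\ve\in(0,1)$ with $(1+\ve)(\theta+4\ve)<1/2$, and put
\[
\lambda=(1+\ve)\log N,\qquad m=\lceil2/\ve\rceil.
\]
By (P1), there is a $t_*>1$ such that $(1-d)t_*+U(t_*)\le\theta+\ve$.

\medskip\noindent\textit{Step 1: an analytic perturbation.}
Let $V\le U$ be the reduced function for $S_\omega$, $[\ve,1]$ and $\psi$. By (P2), it is the Green potential of a finite measure $\mu$ on $[\ve,1]$. Choose $O(\lambda)$ points $s_j\in[\ve,1]$ whose counting measure, divided by $\lambda$, converges weakly to $\mu$. With $\kappa=\pi/(2\omega)$, define
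\[
W(z)=\prod_j\frac{z^\kappa-s_j^\kappa}{z^\kappa+s_j^\kappa},\qquad b(u)=e^{-2\ve\lambda}W(u/\lambda).
\]
Then $|W|\le1$ on $S_\omega$, and $-\log|W|$ is the sum of the Green functions with poles at the $s_j$. The Green function is lower semicontinuous, and continuous off the diagonal. Therefore, whenever $z_N\to z\in S_\omega$,
\begin{equation}\label{eq:descent}
\liminf_{N\to\infty}\left\{-\lambda^{-1}\log|W(z_N)|\right\}\ge V(z),
\end{equation}
and the sequence converges to $V(z)$ if $z\notin[\ve,1]$.

By compactness, for large $N$ we have $|W(z)|\le e^{\lambda\{\ve-\psi(t)\}}$ whenever $t\in[\ve,1]$ and $|z-t|\le2/\lambda$. For $t<\ve$, this bound holds on all of $S_\omega$, because $\psi(t)\le t$. Cauchy's estimates on discs of a fixed small radius in the variable $u$ give, for each fixed $j\ge0$,
\begin{equation}\label{eq:b1}
|b^{(j)}(u)|\lesssim e^{-\ve\lambda}\exp\{-\lambda\psi(\min(u/\lambda,1))\}\qquad(1\le u\le\lambda+1).
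\end{equation}
Each factor of $W$ equals $\tanh\{\kappa\log(z/s_j)/2\}$. It has modulus at most $1$ on $S_\omega$, and its derivatives with respect to $\log z$ are bounded there. Consequently,
\begin{equation}\label{eq:b2}
|b^{(j)}(u)|\lesssim\lambda^je^{-2\ve\lambda}\qquad(u\in S_\omega,\ |u|\ge1).
\end{equation}

\medskip\noindent\textit{Step 2: three distributions.}
Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
\mathcal D=\prod_{j=1}^m\left(\frac{\mathrm d}{\mathrm du}-j\right),\qquad t_1=\min\left\{1,\frac1{1+d-2\beta}\right\}.
\]
The first term in \eqref{eq:psi} is the minimum on $(0,t_1]$. If $t_1<1$, the second term is the minimum on $[t_1,1]$. Define
\[
F_1=F_0+\mathcal D\left[e^{du}b(u)\chi(u-\lambda)\right],\qquad
F_2=F_0+\mathcal D\left[e^{du}b(u)\chi(u-t_1\lambda)\right].
\]
By \eqref{eq:b2}, $F_i/F_0\to1$ and $F_i'/F_0'\to1$ uniformly. Hence $\bm p^{(i)}=\bm p(F_i)$ is defined for $i=0,1,2$. Its atoms satisfy $x_j^{(i)}\asymp j^{-1/d}$ for $j\ge1$.

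The distribution $\bm p^{(0)}$ belongs to the class. For $\bm p^{(2)}$, take
\[
\ell(u)=c+e^{-du}\mathcal D[e^{du}b(u)].
\]
By \eqref{eq:b2}, $\ell=c+o(1)$ uniformly for $u\in S_\omega$ with $|u|\ge1$. The difference $F_2(u)-e^{du}\ell(u)$ vanishes for $u\ge t_1\lambda+1$. By \eqref{eq:b1}, it is $O(e^{-\ve\lambda}e^{\beta u})$ for $1\le u\le t_1\lambda+1$. Thus $\bm p^{(2)}$ also belongs to the class for large $N$.

\medskip\noindent\textit{Step 3: comparison of $\bm p^{(1)}$ and $\bm p^{(2)}$.}
These distributions coincide if $t_1=1$. Otherwise $F_2-F_1$ is supported on $[t_1\lambda,\lambda+1]$, where \eqref{eq:b1} gives
\[
|F_2-F_1|/F_0\lesssim e^{-\lambda/2}e^{(1-d)u/2}.
\]
For $j\ge1$, inversion yields
\[
\left|x_j^{(2)}/x_j^{(1)}-1\right|\lesssim e^{-\lambda/2}\bigl(x_j^{(1)}\bigr)^{-(1-d)/2},
\]
and only atoms of size at least $e^{-\lambda-1}$ change. Therefore
\[
\sum_{j\ge1}\frac{(x_j^{(2)}-x_j^{(1)})^2}{x_j^{(1)}}\lesssim e^{-\lambda}\sum_{j\lesssim e^{d\lambda}}\frac1j\lesssim\lambda e^{-\lambda}=o(1/N).
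\]
By the Cauchy--Schwarz inequality, the term $j=0$ obeys the same bound. Thus the total variation distance between the two samples tends to zero. The entropies differ by
\[
O\Bigl(\lambda\sum_j|x_j^{(2)}-x_j^{(1)}|\Bigr)=O(\lambda^{3/2}e^{-\lambda/2})=o(N^{-1/2}).
\]

\medskip\noindent\textit{Step 4: comparison of $\bm p^{(0)}$ and $\bm p^{(1)}$.}
For $z>d$, integration by parts gives
\[
\int(F_1-F_0)e^{-zu}\dd u=I(z)\prod_{j=1}^m(z-j),\qquad I(z)=\int e^{(d-z)u}b(u)\chi(u-\lambda)\dd u.
\]
By Lemma~\ref{lem:match} below, the total variation distance between the laws of the unlabeled frequencies tends to zero. The same lemma and differentiation at $z=1$ give
\[
|H(\bm p^{(1)})-H(\bm p^{(0)})|=(m-1)!\,I(1)+O(\lambda e^{-\lambda}).
\]
The function $b$ is positive on $(\lambda,\infty)$. Restrict $I(1)$ to $[\lambda t_*,\lambda t_*+1]$ and use the convergence stated after \eqref{eq:descent}. We obtain
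\[
I(1)\ge\exp\left[-\lambda\{(1-d)t_*+V(t_*)+2\ve+o(1)\}\right]\ge N^{-(1+\ve)(\theta+4\ve)}.
\]

Thus $\bm p^{(0)}$ and $\bm p^{(2)}$ are asymptotically indistinguishable members of the class, and their entropies differ by at least $\frac12N^{-(1+\ve)(\theta+4\ve)}$. No estimator is within a third of this gap with probability $3/4$ under both. Letting $\ve\to0$ proves the theorem.
\end{proof}

\begin{lem}\label{lem:match}
Fix $\ve\in(0,1]$ and an integer $m\ge2/\ve$, and let $\lambda=(1+\ve)\log N$. Let $\bm p(F)$ and $\bm p(\tilde F)$ have finite entropy, where $F$ and $\tilde F$ may depend on $N$. Suppose that $\Delta=\tilde F-F$ vanishes for $u\le\lambda$, that $|\Delta(u)|\le e^u$, and that $\int\Delta e^{-ju}\dd u=0$ for $j=1,\ldots,m$. Then the total variation distance between the two laws of the unlabeled frequencies tends to zero, and
\[
H(\bm p(\tilde F))-H(\bm p(F))=\int(u-1)e^{-u}\Delta(u)\dd u+O(\lambda e^{-\lambda}).
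\]
\end{lem}

\begin{proof}
Write $\lfloor\tilde F\rfloor-\lfloor F\rfloor=\Delta+\rho$, where $|\rho|\le1$ and $\rho$ vanishes for $u\le\lambda$. For integers $s\ge1$,
\[
\pi_s:=\sum_{j\ge1}(\tilde x_j^s-x_j^s)=s\int_\lambda^\infty(\Delta+\rho)e^{-su}\dd u.
\]
Hence $|\pi_s|\le e^{-s\lambda}$ for $s\le m$, and $|\pi_s|\le4e^{-(s-1)\lambda}$ for $s>m$. In particular, $|\tilde x_0-x_0|\le e^{-\lambda}$. The formula for the entropy now follows from $ve^{-v}=\int_v^\infty(u-1)e^{-u}\dd u$.

Take a sample of Poisson size with mean $2N$. Its unlabeled frequencies yield those of a sample of size $N$ by subsampling, except on an event of vanishing probability. The counts of the species are now independent Poisson variables. The means for $x_0$ and $\tilde x_0$ differ by $o(1)$, and the other atoms of size at least $e^{-\lambda}$ coincide. It remains to compare the small atoms, whose means $y_j=2Nx_j$ are at most $2N^{-\ve}$.

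We use the following theorem of Roos~\cite{Roos}; see also \cite{Valiant}. Suppose that independent trials $j$ fall into at most one category each, with probabilities $q_{js}$. The vector of category totals is then within total variation distance
\[
C\sum_s\frac{\sum_jq_{js}^2}{a_s},\qquad a_s=\sum_jq_{js},
\]
of independent Poisson variables with means $a_s$, where $C$ is an absolute constant. The statement extends by truncation to countable arrays with $\sum_sa_s<\infty$.

Apply it with $q_{js}=e^{-y_j}y_j^s/s!$ for $s\ge1$. For each of the two distributions, the error is at most $C\sum_s\sup_jq_{js}=O(N^{-\ve})$. Expanding $e^{-y_j}$ bounds the distance between the two Poisson vectors by
\[
\sum_{s\ge1}|\tilde a_s-a_s|\le\sum_{s\ge1}\frac{(4N)^s|\pi_s|}{s!}=O(N^{-\ve}+N^{1-\ve m}),
\]
which tends to zero.
\end{proof}

\begin{rem}
In the proof of Theorem~\ref{thm:minimax}, each $\ell$ has a positive limit at infinity, so the distributions are asymptotically exact power laws. Moreover, $\sup_{u\ge2}|u^j\ell^{(j)}(u)|\to0$ as $N\to\infty$ for every fixed $j\ge1$, by Cauchy's estimates. Since $\theta\to1-d$ as $\omega\to0$, no set of positive bounds on finitely many of these derivatives permits a polynomial improvement on $N^{-(1-d)}$. Analyticity therefore cannot be replaced by smoothness of finite order.
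\end{rem}

\section{The boundary case of index $-1$}\label{sec:boundary}

When $d=1$, the entropy is finite exactly when the ranked probabilities satisfy $\sum_ip_i\log i<\infty$ \cite{HT1}. Let $a>0$, $0\le\beta<1$ and $A\ge4+2a$. Let $\mathcal Q(a,\beta,\omega,A)$ consist of the distributions for which there is an analytic function $\ell$ on $\{u\in S_\omega:|u|>A\}$, real on the positive axis, such that
\[
|\ell(u)|\le A|u|^{-2-a}\quad\text{on this set},\qquad |\nu(u)-e^u\ell(u)|\le Ae^{\beta u}\quad(u>A).
\]
By the argument for Proposition~\ref{prop:examples}(ii), the distribution $p_i\propto i^{-1}(\log i)^{-2-a}$, $i\ge3$, belongs to this class for every $\omega$ and a suitable $A$. The plug-in estimator underestimates its entropy in expectation by at least
\[
\sum_{i:p_i<1/N}p_i\log\frac1{Np_i}\asymp(\log N)^{-a}.
\]

\begin{thm}\label{thm:boundary}
We have $R_N(\mathcal Q(a,\beta,\omega,A))=(\log N)^{-a(1+2\omega/\pi)+o(1)}$.
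\end{thm}

\begin{proof}
\textit{Upper bound.}
Fix $\omega'\in(0,\omega)$, and put $\kappa=\pi/(2\omega')$ and $D=\{z\in S_{\omega'}:|z|>1/4\}$. Define $f$ by \eqref{eq:f} with $d=1$. For large $N$, it is analytic on $D$ and satisfies
\begin{equation}\label{eq:envelope}
|f(z)|\le2A|\tau z|^{-2-a}.
\end{equation}
We have $\nu(u)\lesssim e^u(1+|u|)^{-2-a}$ and $\log G\le\tau$. Thus \eqref{eq:Phi} and \eqref{eq:Gtail} give $\Phi(u)\le e^u$ and
\begin{equation}\label{eq:approx1}
|e^{-u}\Phi(u)-f(u/\tau)|\lesssim e^{-(1-\beta)u}+N^{-3}u^{-2-a}\qquad(u\ge\tau/3).
\end{equation}

Among the analytic functions on $D$ that are real on the positive axis and obey \eqref{eq:envelope}, let $\hat g$ be closest to $t\mapsto e^{-\tau t}\hat\Phi(\tau t)$ in $L^2[1/3,1]$. A minimizer exists by Montel's theorem. Put
\[
\tilde H=\hat H^0+\int_\tau^\infty(u-\tau)\hat g(u/\tau)\dd u,\qquad \varphi=\hat g-f.
\]
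By \eqref{eq:approx1} and Lemma~\ref{lem:variance}(i), there is a $c_1\in(0,1)$ such that $\|\varphi\|_{L^2[1/3,1]}\le N^{-c_1}$ with probability tending to one. On this event, Lemma~\ref{lem:pointwise} shows that the nonnegative superharmonic function
\[
-\log\left|(\tau z)^{2+a}\varphi(z)/(4A)\right|
\]
is at least $c_1\tau/2$ on $[1/2,1]$; the case $\varphi\equiv0$ is trivial.

The map $z\mapsto\sinh\{\kappa\log(4z)\}$ takes $D$ onto the right half-plane. Hence the Green function of $D$ at $(t,s)$ is at least a constant multiple of $t^{-\kappa}$ for $t\ge1$ and $1/2\le s\le1$. By (P2),
\[
|\varphi(t)|\le4A(\tau t)^{-2-a}\exp(-c_2\tau t^{-\kappa})\qquad(t\ge1)
\]
for some $c_2>0$. The resulting error in $\tilde H$ is at most
\[
4A\int_0^\infty u^{-1-a}\exp(-c_2\tau^{1+\kappa}u^{-\kappa})\dd u\asymp\tau^{-a(1+1/\kappa)}.
\]
The other errors are polynomially small in $N$, by Proposition~\ref{prop:decomp}, Lemma~\ref{lem:variance}(ii) and \eqref{eq:approx1}. Let $\omega'\uparrow\omega$.

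\medskip\noindent\textit{Lower bound.}
Now fix $\omega'>\omega$, and put $\kappa=\pi/(2\omega')$, $\lambda=2\log N$ and $m=2$. Let $\mathcal D$ and $\chi$ be as in Section~\ref{sec:minimax}. On $[4+2a,\infty)$, define
\[
F_0(u)=ce^uu^{-2-a},\qquad F_1=F_0+\mathcal D[e^ub(u)\chi(u-\lambda)],\qquad b(u)=c'u^{-1-a}e^{-2\lambda(\lambda/u)^\kappa},
\]
where $c$ and then $c'$ are chosen small. Note that $e^{-u}\mathcal D[e^ub]=b''-b'$.

On $S_{\omega'}$ we have $|b(u)|\le c'|u|^{-1-a}$, so Cauchy's estimates give $|b^{(j)}(u)|\lesssim c'|u|^{-1-a-j}$ on $S_\omega$. For $1\le u\le\lambda+1$, direct differentiation gives $|b^{(j)}(u)|\lesssim e^{-3\lambda/2}$. These bounds show that $F_1$ is increasing and that $\bm p(F_0)$ and $\bm p(F_1)$ belong to the class. For the latter, take $\ell=cu^{-2-a}+b''-b'$.

Lemma~\ref{lem:match} applies with $\ve=1$. The two distributions are therefore asymptotically indistinguishable. After integration by parts, the absolute difference of their entropies is
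\[
\int b(u)\chi(u-\lambda)\dd u+O(\lambda e^{-\lambda})\asymp\lambda^{-a(1+1/\kappa)}.
\]
Letting $\omega'\downarrow\omega$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A regularly varying tail can be extrapolated accurately enough to give efficient estimates and asymptotically valid confidence intervals for the entropy at every index $d<1$. This holds for Pitman--Yor populations and for power laws with the standard slowly varying factors, and the form of the factor need not be known. When the factor is analytic only in a fixed sector, the obstacle problem \eqref{eq:theta} gives the best possible exponent.

Some questions remain open. The minimax results identify exponents and leave the lower-order factors undetermined. In particular, they do not decide whether the exact root-$N$ rate is attainable when $\theta=1/2$. The analysis is also asymptotic. We have not examined the estimator numerically, and its use at moderate sample sizes will require a practical rule for choosing $\omega$ and $\delta$.

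\end{document}
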